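# Schrödinger bridges with first-arrival marginals at non-absorbing targets: Markov structure and the price of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldesoukey and Georgiou studied the Schrödinger bridge of a finite Markov chain with a prescribed initial distribution and prescribed first-arrival times at absorbing states. Their optimal law is Markov and rescales the prior kernel. We remove the absorption hypothesis, on a finite graph and over a finite horizon, and allow $m$ arbitrary target sets that the walker may leave and revisit. The outcome is governed by a width $w\le m$, which vanishes in the absorbing case. For all feasible data we construct the optimal law, using at most $w$ bits of memory. This law is Markov for all feasible data if and only if $w=0$. We then determine the worst-case cost of using less memory. With $b$ bits, the marginals can still be met exactly at an excess relative entropy of at most $m\log(w/b)+5m$, provided $2\log_2 d\le b\le w$, where $d$ is the number of scalar constraints. A family of examples shows that the leading term is sharp.

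## I. Introduction

Schrödinger's question of 1931 [1] concerns a cloud of independent particles whose observed distributions disagree with their presumed dynamics. Its answer, the *Schrödinger bridge*, is the law on paths closest to the prior in relative entropy among those that fit the observations [2]. Much of its value for control comes from one structural fact. When the prior is Markov and the observations are marginals at fixed times, the bridge is Markov, so state feedback implements it [3], [4].

Eldesoukey and Georgiou [5] brought random times into this theory. They prescribe the initial distribution of a walk on a graph and the distribution of its arrival time at each absorbing vertex, an arrival standing for a completed task. Their central result [5, Theorem 5.1] identifies the unique optimizer as a Markov law whose kernel is a diagonal scaling of the prior kernel. Markov solutions have since been obtained for killed diffusions [6] and for killed walks with given endpoint distributions [7]. In these works the first completed task ends the walk.

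An agent that inspects several sites, however, keeps moving after each visit. Here we treat that situation, with $m$ arbitrary and possibly overlapping targets. We attach to the prior and the targets a *width*, which counts the tasks whose status is both relevant to the future and not revealed by the present position. The Markov conclusion of [5] holds for all feasible data exactly when the width is zero (Theorem 4.1). For width at most $w$, we construct the optimal kernel with $2^w$ memory states (Theorem 5.1), and this number cannot be lowered in general. The construction includes feasible boundary data for which the scalings of [5] do not exist.

Our central result, Theorem 5.2, prices a shortage of memory. Let $d$ be the number of scalar constraints, and suppose that the controller has $b$ bits, with $2\log_2d\le b\le w-2\log_2d$. Then all feasible marginals can be met exactly at an excess cost of at most
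$$\min\{\,m\log(w/b)+5m,\ \ 121\,m\log(w/b)\,\}.$$
When $w$ divides $m$, an explicit instance matches the first bound up to $O(m)$ and the second up to a constant factor. With $w=m$, this instance is the hardest of all, up to a polynomial factor in the number of memory states (Theorem 6.1). A lower bound of the same leading order persists when its marginals are only approximately enforced (Theorem 6.2).

Several ingredients have precedents. Adjoining the set of visited targets to the state goes back to Bellman and to Held and Karp [8], [9]. For Markov decision processes with several reachability constraints, memoryless policies suffice when the targets absorb [10], and exponential memory may be needed otherwise [11]. Those results concern feasibility. Splitting an ordering into blocks, counting chains in a set system, and covering all orderings by relabeled copies of one system are ideas from extremal set theory and from space–time trade-offs for permutation problems [12]–[15]. Menuhin and Naor [16] study how predictable a permutation generated with little memory must be, which is close to our hardest instance. To our knowledge, the width criterion, the trade-off for arbitrary priors and marginals, and the results of Section VI are new.

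Section II gives a motivating example, and Section III fixes notation. Section IV settles when the posterior is Markov. Section V constructs the optimal kernel and proves the trade-off. Section VI examines the hardest instance. Examples and concluding remarks follow in Sections VII and VIII.

## II. De Moivre's Game with a Milestone

A gambler plays three fair rounds, winning or losing one token in each. We record the first time $T$ at which she is one token ahead, and play continues afterward. The prior probabilities of $T=1,3,\infty$ are $1/2,\,1/8,\,3/8$. Suppose that the observed ones are $1/2,\,1/4,\,1/4$. The bridge reweights the three events by $1,\,2,\,2/3$.

Consider a gambler who is even after two rounds. If she has already been ahead, she wins the third round with posterior probability $1/2$. If she has not, this probability is $2/(2+2/3)=3/4$. Thus one non-absorbing target already destroys the Markov property.

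A second issue is present even with absorption. Take the fair game on $\{0,1,2,3\}$ with absorbing ends, a uniform start on $\{1,2\}$, and one round. Prescribe ruin with probability $1/2$ and a win with probability $1/4$. These data are feasible, and they force the step $1\to0$. In the form of [5], the probabilities of $1\to2$ and $1\to0$ are $D/2$ and $D\Lambda/2$ for finite scalings $D,\Lambda$. They cannot equal $0$ and $1$. Under feasibility alone, some transitions must therefore be deleted before the others are scaled.

## III. Notation and Rudiments

Intervals $[a,b]$ consist of integers, and $\log$ is the natural logarithm. We write $H$ for Shannon entropy and $\mathbb D$ for relative entropy.

The vertex set $\mathcal V$ has $n$ elements, the horizon is $t\ge1$, and the prior is
$$Q(\mathbf x)=\mu_0(x_0)\,\Pi_1(x_0,x_1)\cdots\Pi_t(x_{t-1},x_t),$$
with support $\Omega\subset\mathcal V^{t+1}$. Task $i\in[1,m]$ has an arbitrary target $S_i\subset\mathcal V$. Its first-arrival time and the set of tasks completed by time $\tau$ are
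$$T_i:=\min\{\tau\in[1,t]: X_\tau\in S_i\},\qquad R_\tau:=\{i:T_i\le\tau\},$$
where $\min\emptyset=\infty$. In particular, $R_0=\emptyset$.

The *data* are a distribution $\hat\mu_0$ on $\mathcal V$ and distributions $\hat\nu_i$ on $[1,t]\cup\{\infty\}$. A law $P\ll Q$ is *admissible* if $X_0\sim\hat\mu_0$ and $T_i\sim\hat\nu_i$ for all $i$. The data are *feasible* if an admissible law exists.

Let $\Phi(\mathbf x)$ list the indicators of the events $\{X_0=x\}$ and $\{T_i=\tau\}$, $\tau\in[1,t]$. It has
$$d:=n+mt$$
coordinates, and admissibility prescribes its mean. We identify the feasible data with the polytope $\mathcal K:=\operatorname{conv}\Phi(\Omega)$. "Almost all data" refers to Lebesgue measure on the affine hull of $\mathcal K$.

A *controller with $W$ memory states* is a Markov chain $(X_\tau,Z_\tau)_{\tau\in[0,t]}$ on $\mathcal V\times[1,W]$, with arbitrary initial law and time-varying kernel. It *generates* the law of $(X_\tau)$. Randomized memory updates are allowed, and $W=1$ gives the Markov laws.

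We use two standard facts.

**(F1)** A law on finite sequences is Markov if and only if it is a product of nonnegative functions of consecutive pairs. Hence a Markov chain remains Markov after conditioning on an event whose indicator is such a product.

**(F2)** Let $\Omega'\subset\Omega$ be nonempty, and let $\mathcal L$ be the linear span of the differences of points of $\Phi(\Omega')$. For $\theta\in\mathcal L$, put $P_\theta\propto Q\,\mathbf 1_{\Omega'}e^{\langle\theta,\Phi\rangle}$. Then $\theta\mapsto\mathbb E_{P_\theta}\Phi$ is a diffeomorphism from $\mathcal L$ onto the relative interior of $\operatorname{conv}\Phi(\Omega')$; see [17, Chapter 9].

## IV. On the Memory of Posteriors

### A. The Bridge Problem with Arbitrary Targets

**Problem 4.1.** Given feasible data, determine
$$P^\star:=\arg\min\{\mathbb D(P\,\|\,Q): P\text{ admissible}\}.$$

The problem of [5] is the case in which each $S_i$ is a single absorbing vertex. The form of the solution is an instance of Csiszár's theory [18]. We include the argument because boundary data matter here.

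**Proposition 4.1.** *For feasible data, there are real functions $c_0,\dots,c_m$ and positive functions $\Lambda_0,\dots,\Lambda_m$ such that $C:=c_0(X_0)+\sum_ic_i(T_i)$ is nonnegative on $\Omega$ and*
$$P^\star=Q\,\mathbf 1_{\{C=0\}}\,\Lambda_0(X_0)\prod_{i=1}^m\Lambda_i(T_i)\tag{1}$$
*is the unique solution of Problem 4.1. Every admissible $P$ satisfies*
$$\mathbb D(P\,\|\,Q)=\mathbb D(P\,\|\,P^\star)+\mathbb D(P^\star\|\,Q).\tag{2}$$
*For data in the relative interior of $\mathcal K$, all the $c_i$ may be taken to be zero.*

*Proof.* The data lie in the relative interior of a unique face of $\mathcal K$. Choose an affine function that is nonnegative on $\mathcal K$ and vanishes there exactly on this face. Its composition with $\Phi$ has the form $C$, with constants absorbed in $c_0$.

Every admissible law has $\mathbb EC=0$, so it is carried by $\Omega'=\Omega\cap\{C=0\}$. The face equals $\operatorname{conv}\Phi(\Omega')$, and (F2) gives an admissible law of the form (1). On $\Omega'$, the function $\log(P^\star/Q)$ is affine in $\Phi$, so it has the same mean under all admissible laws. This proves (2), which implies optimality and uniqueness. ∎

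### B. Open Tasks and the Markov Property

A *node* is a pair $v=(\tau,x)$ with $Q(X_\tau=x)>0$. A path of $\Omega$ through $v$ splits into a *past* $p=(x_0,\dots,x_\tau)$ and a *future* $f=(x_{\tau+1},\dots,x_t)$. Since $Q$ is Markov, any past and any future at $v$ join to a path $pf\in\Omega$. Let $T_i^+(f)$ be the first time in $[\tau+1,t]$ at which $f$ lies in $S_i$, or $\infty$ if there is none.

Task $i$ is *live* at $v$ if $T_i^+$ is not constant over the futures at $v$. It is *open* at $v$ if it is live and has been completed by some pasts at $v$ but not by all. Write $O(v)$ for the set of open tasks, and put
$$M_\tau:=R_\tau\cap O(\tau,X_\tau).$$
The *width* is $\max_v|O(v)|$. It does not depend on the data, and it is found by one forward and one backward sweep over the nodes for each task. From now on, $w\le m$ denotes any integer upper bound on the width.

In the setting of [5], no task is live at an absorbing vertex, and none has been completed at a transient one. The width is therefore zero.

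**Proposition 4.2.** *Along paths of $\Omega$, the triple $(\tau,X_\tau,M_\tau)$ determines which live tasks belong to $R_\tau$. Together with $X_{\tau+1}$, it determines $M_{\tau+1}$.*

*Proof.* A live task that is not open has the same status in all pasts at the node. This gives the first claim.

Let $i$ be open at $(\tau+1,y)$, where $y=X_{\tau+1}$. Then $y\notin S_i$, since otherwise every past at that node would have completed $i$. Prefixing $y$ to the futures at $(\tau+1,y)$ leaves $T_i^+$ unchanged, so $i$ is live at $(\tau,X_\tau)$. Its status at time $\tau$ is thus known, and the step to $y$ does not change it. ∎

**Theorem 4.1.**

1. *For all feasible data, the law of the future under $P^\star$, given a past of positive probability, depends only on $(\tau,X_\tau,M_\tau)$.*
2. *For almost all feasible data, $P^\star$ has support $\Omega$, and any two pasts at the same node with different values of $M_\tau$ have different conditional laws of the future.*

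*Consequently, $P^\star$ is Markov for all feasible data if the width is zero. If the width is positive, $P^\star$ fails to be Markov for almost all feasible data.*

*Proof.* Let $p$ be a past at $v$ with positive probability and completed set $R$. Then $\min_fC(pf)=0$. Hence $C(pf)=0$ exactly when $f$ belongs to
$$\mathcal M(v,R):=\arg\min_f\sum_{i\notin R}c_i(T_i^+(f)).$$
By (1),
$$P^\star(f\mid p)\ \propto\ \mathbf 1_{\mathcal M(v,R)}(f)\;Q(f\mid v)\prod_{i\notin R}\Lambda_i(T_i^+(f)).\tag{3}$$
A task that is not live adds a constant to the sum and contributes a positive constant factor to the product. Such tasks can be omitted, and Proposition 4.2 gives part 1.

For part 2, apply (F2) with $\Omega'=\Omega$. Each $P_\theta$ is the optimizer for its own marginals, by the proof of Proposition 4.1. Let $p,p'$ be pasts at $v$ such that an open task $i$ is completed in $p'$ and not in $p$. Choose futures with $T_i^+(f)\ne T_i^+(f')$, and set
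$$z:=\Phi(pf)-\Phi(pf')-\Phi(p'f)+\Phi(p'f')\in\mathcal L.$$
In the coordinates of task $i$, the last two terms cancel and the first two do not. Thus $z\neq0$.

If $P_\theta(\cdot\mid p)=P_\theta(\cdot\mid p')$, comparing the odds of $f$ against $f'$ gives $\langle\theta,z\rangle=0$. The exceptional $\theta$ therefore lie in finitely many hyperplanes of $\mathcal L$. Their image in $\mathcal K$ is null, as is the relative boundary of $\mathcal K$.

The final assertion follows because $M_\tau$ takes at least two values at any node with an open task. ∎

For almost all data, $M_\tau$ is thus the coarsest summary of the past that predicts the future at each node. In the terminology of [19], it labels the causal states.

## V. Transition Kernels and Control with Limited Memory

### A. The Optimal Kernel

For $R\subset[1,m]$ and $y\in\mathcal V$, let $J=J(R,y):=\{i\notin R:y\in S_i\}$. Start from
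$$g_t(x,R)=\sum_{i\notin R}c_i(\infty),\qquad h_t(x,R)=\prod_{i\notin R}\Lambda_i(\infty).$$
For $\tau=t,\dots,1$, define
$$g_{\tau-1}(x,R)=\min_{y:\,\Pi_\tau(x,y)>0}\Big[\sum_{i\in J}c_i(\tau)+g_\tau(y,R\cup J)\Big].\tag{4}$$
Let $\chi_\tau(x,R,y)$ be the indicator that $y$ attains this minimum, and set
$$\Pi^\star_\tau(y\mid x,R)=\chi_\tau(x,R,y)\,\Pi_\tau(x,y)\,\frac{h_\tau(y,R\cup J)}{h_{\tau-1}(x,R)}\prod_{i\in J}\Lambda_i(\tau).\tag{5}$$
Here $h_{\tau-1}(x,R)>0$ is defined by requiring (5) to sum to one over $y$.

**Theorem 5.1.** *For arbitrary targets and feasible data, the walk that starts from $\hat\mu_0$ and moves according to $\Pi_\tau^\star(\cdot\mid X_{\tau-1},R_{\tau-1})$ has the law $P^\star$, the unique solution of Problem 4.1. The pair $(X_\tau,M_\tau)$ is a Markov chain, so $P^\star$ is generated with $2^w$ memory states.*

*Proof.* We claim that, at $v=(\tau,x)$, the number $g_\tau(x,R)$ is the minimum defining $\mathcal M(v,R)$, and $h_\tau(x,R)$ is the sum over $f$ of the right side of (3). This holds at $\tau=t$.

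Write a future at $(\tau-1,x)$ as $(y,f')$. Its cost is $\sum_{i\in J}c_i(\tau)$ plus the cost of $f'$ for the set $R\cup J$. It is a minimizer exactly when $\chi_\tau(x,R,y)=1$ and $f'\in\mathcal M((\tau,y),R\cup J)$. Summing over $f'$ and then over $y$ proves the claim by backward induction. The same computation shows that (5) is the law of the first step under (3).

The last assertion follows from Theorem 4.1 and Proposition 4.2, after numbering the subsets of $O(v)$ at each node. ∎

**Remark 5.1.** Suppose that the targets are absorbing vertices and that all $c_i$ vanish. Normalize $\Lambda_i(\infty)=1$, and put $D_\tau(x)=h_\tau(x,\emptyset)$ for transient $x$. Let $A_\tau$ and $B_\tau$ be the transient-to-transient and transient-to-absorbing blocks of $\Pi_\tau$. Then (5) reads
$$A^\star_\tau(x,y)=A_\tau(x,y)\frac{D_\tau(y)}{D_{\tau-1}(x)},\qquad B^\star_\tau(x,j)=B_\tau(x,j)\frac{\Lambda_j(\tau)}{D_{\tau-1}(x)},$$
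which is the kernel of [5].

**Remark 5.2.** A Sinkhorn-type iteration remains available. Start from $Q$, and cyclically multiply the current law $P$ by $\hat\mu_0(x)/P(X_0=x)$ on $\{X_0=x\}$ and by $\hat\nu_i(s)/P(T_i=s)$ on $\{T_i=s\}$, with $0/0=0$. These steps are entropy projections onto linear families on a finite set. For feasible data, the laws converge to $P^\star$ by [18, Theorem 3.2].

### B. Problem Formulation for Limited Memory

**Problem 5.1.** Given feasible data and an integer $W$, determine the excess cost
$$\Delta(W):=\inf_P\mathbb D(P\,\|\,Q)-\mathbb D(P^\star\|\,Q),$$
where $P$ ranges over the admissible laws generated with $W$ memory states, and $\inf\emptyset=\infty$.

Theorem 5.1 says that $\Delta(2^w)=0$. To use fewer states, we condition $P^\star$ on a coarse schedule of the tasks, which leaves little to remember. Conditioning changes the marginals, so we first show how to restore them.

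### C. Building Small Controllers I: Restoring the Marginals

**Proposition 5.1.** *Suppose that $P^\star=\sum_\alpha\omega_\alpha P_\alpha$ is a finite convex combination, with positive weights, of laws generated with $W$ states. Then*
$$\Delta(dW)\le\sum_\alpha\omega_\alpha\,\mathbb D(P_\alpha\|\,P^\star).$$

*Proof.* This is Carathéodory's argument. Minimize $\sum_\alpha\omega'_\alpha\mathbb D(P_\alpha\|P^\star)$ over $\omega'\ge0$, subject to
$$\sum_\alpha\omega'_\alpha\,\mathbb E_{P_\alpha}\Phi=\mathbb E_{P^\star}\Phi.$$
These $d$ equations imply $\sum_\alpha\omega'_\alpha=1$, and $\omega$ satisfies them. An optimal vertex $\omega'$ has at most $d$ nonzero coordinates.

The law $P=\sum_\alpha\omega'_\alpha P_\alpha$ is admissible. It is generated with $dW$ states by drawing $\alpha$ at time zero and storing it. By (2), its excess cost is $\mathbb D(P\|P^\star)$, and convexity gives the bound. ∎

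### D. Building Small Controllers II: Coarse Schedules

**Proposition 5.2.** *Let the data be feasible, let $G\subset[1,m]$, and let $\ell\ge1$ be an integer. Suppose that $|O(v)\cap G|\le w_1$ and $|O(v)\setminus G|\le w_2$ at every node, for integers $w_1,w_2$. Then*
$$\Delta\big(d\,2^{w_2+\ell-1}\big)\le|G|\log2+\frac{|G|}{\ell}\log\Big(d^3\sum_{j<\ell}\binom{w_1}{j}\Big).\tag{6}$$

*Proof.* Put $R^G_\tau=R_\tau\cap G$ and $k=\lfloor|G|/\ell\rfloor$. Let $\sigma_0=-1$ and
$$\sigma_j:=\max\{\tau\in[0,t]:|R^G_\tau|<j\ell\},\qquad j\in[1,k+1].$$
Then $\sigma_{k+1}=t$. The *schedule* of a path consists of

- the triples $(\sigma_j,X_{\sigma_j},X_{\sigma_j+1})$ for $j\in[1,k]$, with $X_{t+1}:=X_t$;
- the sets $R^G_{\sigma_j}$ for $j\in[1,k+1]$.

Let $P_\alpha$ be $P^\star$ conditioned on a schedule $\alpha$ of probability $\omega_\alpha>0$.

*Memory of $P_\alpha$.* By Theorem 5.1 and Proposition 4.2, the process $(X_\tau,R^G_\tau,M_\tau\setminus G)$ is Markov under $P^\star$. The equality $\sigma_j=s$ means $|R^G_s|<j\ell\le|R^G_{s+1}|$, the second inequality being absent if $s=t$. Fixing the schedule therefore imposes only single-time conditions on this process. By (F1), it is still Markov under $P_\alpha$.

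For $\sigma_{j-1}<\tau\le\sigma_j$, we have
$$R^G_{\sigma_{j-1}+1}\subset R^G_\tau\subset R^G_{\sigma_j}.\tag{7}$$
The left set is empty for $j=1$, and is otherwise determined by $R^G_{\sigma_{j-1}}$ and $X_{\sigma_{j-1}+1}$. Thus the schedule fixes both outer sets. The left one has at least $(j-1)\ell$ elements, and the right one has at most $j\ell-1$. So $R^G_\tau$ takes at most $2^{\ell-1}$ values, and $P_\alpha$ is generated with $2^{w_2+\ell-1}$ states.

*Number of schedules.* Each triple has at most $(t+1)n^2\le d^3$ values. Fix the triples, and write $v_j=(\sigma_j,X_{\sigma_j})$. We encode the sets by two records.

- For each $j\le k$ with $\sigma_{j-1}<\sigma_j$, record $N_j:=(R^G_{\sigma_j}\setminus R^G_{\sigma_{j-1}+1})\cap O(v_j)$. By (7), this is a subset of $O(v_j)\cap G$ with fewer than $\ell$ elements.
- For each $i\in G$, let $j(i)$ be the first $j\le k$ such that $i$ is not live at $v_j$, or $k+1$ if there is none. Record one bit, stating whether $i\in R_{\sigma_{j(i)}}$.

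These records determine whether $i\in R_{\sigma_j}$, by induction on $j$. Nothing changes when $\sigma_j=\sigma_{j-1}$. Otherwise there are three cases.

1. If $j<j(i)$, then $i$ is live at $v_j$. If it is not open, its status is determined by $v_j$. If it is open, it is completed exactly when it lies in $R^G_{\sigma_{j-1}+1}\cup N_j$.
2. If $j=j(i)$, the bit gives the answer.
3. If $j>j(i)$, then either $i$ was already completed at $v_{j(i)}$, or $T_i$ equals the constant value of $T_i^+$ at that node. The bit tells which.

Hence there are at most $2^{|G|}\big(d^3\sum_{j<\ell}\binom{w_1}{j}\big)^k$ schedules. Finally,
$$\sum_\alpha\omega_\alpha\mathbb D(P_\alpha\|P^\star)=-\sum_\alpha\omega_\alpha\log\omega_\alpha,$$
which is at most the logarithm of this number. Proposition 5.1 completes the proof. ∎

### E. The Optimal Trade-off

The lower bound uses the following instance, which we call the *$(m,w)$-tour*. Let $w$ divide $m$, and take $\mathcal V=[1,m]$, $t=m$, $S_i=\{i\}$ and $\mu_0=\hat\mu_0=\delta_1$. Split $[1,m]$ into consecutive groups of size $w$, used for both times and vertices. At each time in a group, the prior jumps to a uniform vertex of that group. The marginal $\hat\nu_i$ is uniform on the group of $i$.

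Only tasks of the current group can be open, so the width is at most $w$. Here $d=m(m+1)$. We can now state the central result.

**Theorem 5.2.** *Consider any Markov prior, any $m$ targets of width at most $w\le m$, and any feasible data. For every integer $b$ with $2\log_2d\le b\le w$,*
$$\Delta(2^b)\le m\log\frac wb+5m.\tag{8}$$
*If also $b\le w-2\log_2d$, then*
$$\Delta(2^b)\le121\,m\log\frac wb.\tag{9}$$
*Conversely, the $(m,w)$-tour is feasible and satisfies, in the same two ranges respectively,*
$$\Delta(2^b)\ge m\log\frac wb-2m,\qquad \Delta(2^b)\ge\frac m{10}\log\frac wb.\tag{10}$$

*Proof of (8).* Apply Proposition 5.2 with $G=[1,m]$, $w_1=w$, $w_2=0$ and $\ell=\lceil b/2\rceil$. The number of states is $d\,2^{\ell-1}\le2^b$. We have $\log d\le\ell\log2$ and $\sum_{j<\ell}\binom wj\le(ew/\ell)^\ell$. Therefore (6) is at most
$$m\big[4\log2+1+\log(2w/b)\big]\le m\log(w/b)+5m.$$

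*Proof of (9).* Let $s=w-b$. If $s>w/6$, then $\log(w/b)>1/6$, and (8) implies (9).

Otherwise, include each task in $G$ independently with probability $6s/w$. Enlarge each $O(v)$ to a fixed set $\tilde O(v)$ of exactly $w$ tasks. A binomial variable $Y$ with mean $\mu$ satisfies the Chernoff bounds
$$\Pr(Y\le\mu/2)\le e^{-\mu/8},\qquad \Pr(Y\ge2\mu)\le e^{-\mu/3}.$$
For $\mu\ge6s$, both are at most $2^{-s}\le d^{-2}$. No task is open at time zero, and there are at most $nt\le d^2/4$ other nodes. Since $(2nt+1)/d^2<1$, some $G$ satisfies
$$|G|\le12sm/w,\qquad 3s\le|G\cap\tilde O(v)|\le12s$$
at all those nodes.

Apply Proposition 5.2 with $w_1=12s$, $w_2=w-3s$ and $\ell=s$. The number of states is at most $2^{s/2+w-2s}\le2^b$. The bound (6) is at most
$$|G|\,(1+\tfrac32+12)\log2\le121\,ms/w\le121\,m\log(w/b).$$

*Proof of (10).* Under an admissible law every task is completed, so the walk visits the vertices of each group in some order without repetition. All such paths have prior probability $w^{-m}$. The uniform law on them is admissible, and is therefore $P^\star$. The excess cost of an admissible $P$ is
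$$(m/w)\log w!-H(P).\tag{11}$$

Let $P$ be generated with $W$ states, and fix a time $\tau$ in a group. Given $(X_\tau,Z_\tau)$, the past and the future are independent. The vertices of the group visited up to $\tau$ form the complement of those visited after $\tau$. Both sets are therefore determined by $(X_\tau,Z_\tau)$, and the first has at most $wW$ possible values.

Cut the times of the group into $k$ consecutive blocks of lengths $L_1,\dots,L_k$. An ordering is determined by the visited sets at the cuts and the order within each block. Hence at most $(wW)^{k-1}\prod_jL_j!$ orderings occur. By (11) and subadditivity of entropy over the groups,
$$\Delta(W)\ge\frac mw\Big[\log\frac{w!}{\prod_jL_j!}-(k-1)\log(wW)\Big].\tag{12}$$

Let $W=2^b$ and $\lambda=\log(w/b)$. First take $k=\lceil w/b\rceil$ and all $L_j\le b$. Then $w!\ge(w/e)^w$ and $\prod_jL_j!\le b^w$. Since $w^2\le d\le2^{b/2}$, we also have $(k-1)\log(wW)\le\frac54w\log2\le w$. Thus $\Delta(2^b)\ge m(\lambda-2)$. This is the first bound, and it implies the second when $\lambda\ge3$.

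For $\lambda<3$, take two blocks of nearly equal length. Using $\binom w{\lfloor w/2\rfloor}\ge2^w/(w+1)$ and $w(w+1)\le d\le2^{(w-b)/2}$ in (12), we obtain
$$\Delta(2^b)\ge\frac{\log2}{2}\,m\,(1-e^{-\lambda})\ge\frac{\log 2}{2}\cdot\frac{1-e^{-3}}3\,m\lambda\ge\frac{m\lambda}{10}.\qquad∎$$

## VI. The Uniform Tour

In this section $w=m\ge2$. The prior of the tour then draws $m$ independent uniform vertices, and the posterior is a uniform permutation. Write $\Delta_{\rm tour}$ for its excess cost.

### A. Extremality

The following comparison loses nothing in the cost, not even a constant factor.

**Theorem 6.1.** *For every Markov prior, any $m\ge2$ targets, all feasible data and every $W$,*
$$\Delta(d\,m^2W)\le\Delta_{\rm tour}(W).$$

*Proof.* Take an admissible law for the tour that is generated with $W$ states. If none exists, there is nothing to prove. Let $\mathcal F$ be the family of sets $R_\tau$ that occur under it with positive probability. By the argument preceding (12),
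$$|\mathcal F|\le(m-1)mW+2\le m^2W.$$
Let $\gamma$ count the orderings of $[1,m]$ whose initial segments all lie in $\mathcal F$. By (11), the excess cost of this law is at least $\log(m!/\gamma)$.

In the given instance, order the tasks by $T_i$, breaking ties by index. For a permutation $\pi$ of $[1,m]$, let $E_\pi$ be the event that all initial segments of this ordering lie in $\pi\mathcal F$. Every path belongs to exactly $\gamma$ of these $m!$ events. Omitting null events, we get
$$P^\star=\sum_\pi\omega_\pi P^\star(\cdot\mid E_\pi),\qquad\omega_\pi:=P^\star(E_\pi)/\gamma.$$

The initial segments between $R_{\tau-1}$ and $R_\tau$ are determined by these two sets, and those beyond $R_t$ are determined by $R_t$. By Theorem 5.1 and (F1), the process $(X_\tau,R_\tau)$ is therefore Markov given $E_\pi$. On this event $R_\tau\in\pi\mathcal F$, so each component is generated with $m^2W$ states. Moreover,
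$$\sum_\pi\omega_\pi\log\frac1{P^\star(E_\pi)}=H(\omega)-\log\gamma\le\log\frac{m!}{\gamma}.$$
Proposition 5.1 gives $\Delta(dm^2W)\le\log(m!/\gamma)$. Taking the infimum over laws for the tour completes the proof. ∎

### B. Approximate Marginals

The proof of (10) used the fact that no task is ever missed. The next result dispenses with this. For comparison, the prior misses an expected fraction $(1-1/m)^m\approx1/e$ of the tasks.

**Theorem 6.2.** *Let $Q$ be the prior of the uniform tour. Let $b$ be an integer with $\log_2m\le b\le e^{-4}m$, let $\lambda=\log(m/b)$, and let $0\le\varepsilon\le1/e$. If $P$ is generated with $2^b$ states and $\sum_iP(T_i=\infty)\le\varepsilon m$, then*
$$\mathbb D(P\,\|\,Q)\ge m\big[(1-e\varepsilon)\lambda-\log\lambda-5\big].$$

*Proof.* Put $\kappa=m/b$, and cut $[1,m]$ into $k=\lceil\kappa\rceil$ consecutive time blocks of length at most $b$. Let $Y$ list the values of $(X,Z)$ at the ends of the first $k-1$ blocks. Then $H(Y)\le2m\log2$, and the blocks are independent given $Y$.

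Let $a_{ji}$ be the expected number of visits to $i$ in block $j$, given $Y$. Thus $\sum_{j,i}a_{ji}=m$. Subadditivity and concavity of entropy give
$$H(X_1,\dots,X_m)\le H(Y)+\mathbb E\sum_{j,i}a_{ji}\log(b/a_{ji}).$$
Since $\mathbb D(P\|Q)\ge m\log m-H(X_1,\dots,X_m)$, it follows that
$$\mathbb D(P\,\|\,Q)\ge\mathbb E\sum_{j,i}a_{ji}\log(\kappa a_{ji})-2m\log2.\tag{13}$$

Put $\delta=1/\lambda\le1/4$. For each $i$, let $\beta_i$ be the sum of the $a_{ji}$ that exceed $\delta$, and let $u_i$ be the sum of the others. Set $\rho_i=\max(1-\beta_i,0)$ and $u_i'=u_i/(1-\delta)$.

Given $Y$, the blocks of the first kind all miss $i$ with probability at least $\rho_i$. Each remaining block misses it with probability at least $1-a_{ji}\ge e^{-a_{ji}/(1-\delta)}$. By independence and the inequality $e^{1-x}\ge2-x$,
$$e\,P(T_i=\infty\mid Y)\ge\rho_ie^{1-u_i'}\ge\rho_i(2-u_i')\ge2(1-\beta_i)-u_i'.$$
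Let $\bar\beta$ and $\bar u$ be the averages of $\beta_i$ and $u_i$ over $i$ and $Y$. Then $\bar\beta+\bar u=1$, and the last display gives
$$\bar u\le e\varepsilon\,\frac{1-\delta}{1-2\delta}\le e\varepsilon+2\delta.$$

In (13), the terms with $a_{ji}>\delta$ thus contribute at least
$$m\bar\beta\log(\kappa\delta)\ge m\big[(1-e\varepsilon)\lambda-2-\log\lambda\big].$$
Each other term is at least $-1/(e\kappa)$, and there are at most $2\kappa m$ of them. The result follows from $2+2/e+2\log2<5$. ∎

**Remark 6.1.** Mix the prior's own marginals with those of the tour, using weights $1-\eta$ and $\eta$, where $0<\eta<1$. These data lie in the relative interior of $\mathcal K$, and by convexity their optimal cost is at most $\eta m$. Theorem 6.2 applies with $\varepsilon=(1-\eta)/e$. For $b$ in its range, every admissible controller with $b$ bits pays at least $m[\eta\lambda-\log\lambda-5]$. Even for a small fixed $\eta$, the ratio of this cost to the optimum tends to infinity as $m/b\to\infty$.

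## VII. Examples

The two examples below show that the memory requirements in Theorems 5.1 and 5.2 are needed.

### A. A Hub Requiring All $2^w$ States

Let $m=w$. The graph has a hub $o$ and a vertex $x_U$ for each $U\subset[1,w]$. The targets are $S_i=\{x_U:i\in U\}$. The prior follows $o\to x_U\to o\to x_{U'}$, with $U,U'$ independent and uniform. Prescribe
$$\hat\nu_i(1)=\hat\nu_i(3)=2/5,\qquad\hat\nu_i(\infty)=1/5.$$

The optimizer is (1) with $C=0$, $\Lambda_i(3)=2$ and $\Lambda_i(1)=\Lambda_i(\infty)=1$. Under it, the matrix of the joint law of $(U,U')$ is
$$\left(\frac15\begin{bmatrix}1&1\\2&1\end{bmatrix}\right)^{\otimes w},$$
which has rank $2^w$. For any controller, $U$ and $U'$ are independent given $Z_2$, so this rank is at most $W$. Generating $P^\star$ therefore takes exactly $2^w$ states, even with randomized memory.

### B. A Hub Where Feasibility Needs About $\log_2d$ Bits

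Let $w$ be even, and keep only the $K=\binom w{w/2}$ sets of size $w/2$. Add a starting vertex $s_U$ for each of them. The prior follows $s_U\to x_U\to o\to x_{U'}$, with $U,U'$ independent and uniform. Prescribe a uniform start and $\hat\nu_i(1)=\hat\nu_i(3)=1/2$.

Every task must be completed, so the only admissible law has $U'=[1,w]\setminus U$. The rank argument gives $\Delta(W)=\infty$ for $W<K$. Here $d=2K+1+3w$, which is less than $4K$ for $w\ge6$. Thus $\log_2d-2$ bits may allow no admissible law at all. The hypothesis $b\ge2\log_2d$ is necessary up to a factor of about two.

## VIII. Concluding Remarks

On a finite graph and over a finite horizon, absorption is one way of having width zero, and width zero is the exact condition under which bridges with first-arrival marginals are always Markov. In general, pruning and scaling produce the optimal law with $w$ bits of memory. In the range of Theorem 5.2, the worst-case price of having only $b$ bits is of order $m\log(w/b)$.

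The small controllers are built from $P^\star$ by a linear program that may be exponentially large, and we make no claim about computing them efficiently. That question remains open, as do the extensions to infinite horizons and to diffusions.
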